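# FELLER KERNEL ESTIMATES AND PREDICTIVE DENSITIES: SHARP BOUNDS FOR THE GAUSSIAN AND BINOMIAL SCHEMES

Claude

*Autonomous unpublished manuscript*

*Abstract:* Smoothing a Dirichlet process by a Feller operator gives a predictive density that resembles a kernel estimate, but with kernels placed on latent variables instead of the observations. We ask how nearly any prior can remove this difference. For the univariate Gaussian kernel estimate with non-random bandwidth $\lambda$ and large sample size $n$, the smallest mean squared $L^2$ distance from a predictive density has exact order $\lambda^{-1}n^{-5/3}$. The lower bound holds for every prior. It is attained by a prior, depending on $n$ and $\lambda$, built from the square of a Gaussian process. The same order gives the largest amount by which the mean integrated squared error can be lowered at all square integrable densities simultaneously. For the Bernstein estimate of fixed order $k\ge2$, the exact order is $n^{-1}$. As an application, for fixed bandwidth and large $n$, the Gaussian kernel estimate is dominated by an estimator that attains the minimax rate on every Sobolev ball up to a logarithmic factor.

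*Key words and phrases:* Admissibility, Bayes regret, Bernstein polynomials, Feller priors, kernel density estimation, predictive distributions.

## 1. Introduction

Mixture priors and kernel estimates have been compared since Ferguson (1983) and Lo (1984). Both spread the information in an observation over its neighborhood, and both produce averages of kernels. Petrone and Veronese (2010) make the comparison for priors defined by Feller operators, whose kernel $h_k(x;z)$ is determined by a natural exponential family and an order $k$. Looking for a smooth form of the Dirichlet predictive rule, they obtain in their equation (4.2)

$$
\frac{\alpha}{\alpha+n}\,b_{k,U_0}(x)+\frac{n}{\alpha+n}\,E\Big(\frac1n\sum_{i=1}^n h_k(x;Z_i)\,\Big|\,X_1,\dots,X_n,k\Big),\tag{1.1}
$$

where $b_{k,U_0}$ is the prior guess and the $Z_i$ are latent variables. They contrast (1.1) with the estimate

$$
\hat f_n(x)=\frac1n\sum_{i=1}^n h_k(x;X_i),\tag{1.2}
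$$

and suggest that the shrinkage in (1.1) should give better small sample properties, such as admissibility.

This raises two questions about how far their construction can be taken. Could a better prior do without the latent variables, and so have a predictive density very close to (1.2)? And by how much can (1.1), or any other estimator, improve on (1.2) at all densities at once? Under integrated squared error the questions are dual. We determine the order of their common answer for the Gaussian and binomial schemes, with $k$ non-random and $n$ large.

For the Gaussian scheme, (1.2) is the usual kernel estimate with a bandwidth $\lambda$, and the answer is $\lambda^{-1}n^{-5/3}$. This is smaller, by the factor $n^{-2/3}$, than the usual variance term $(n\lambda)^{-1}$. The lower bound comes from an exact third-order identity that holds for every sampling density. The matching example is a random density spread over about $n^{1/3}$ bandwidths. For the binomial scheme of fixed order $k\geq2$ the answer is $n^{-1}$, a fixed fraction of the variance term.

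Earlier work treats exact agreement with a Bayesian rule, or restricts the competing estimators. West (1991) shows, under a regularity condition, that a sequence of kernel estimates has the martingale property of predictive densities only for the Laplace kernel with bandwidth proportional to $n^{-1/2}$. Berti, Dreassi, Leisen, Pratelli and Rigo (2023) and Sariev and Savov (2024) characterize the kernels for which a smoothed Pólya urn is exchangeable; in the dominated case the kernel must come from a partition. Hilbert, Christensen, Svardal, Rønneberg and Stoltenberg (2026) study kernel predictive rules without requiring exchangeability. These results concern a whole sequence of rules, and do not bound the distance from a predictive density at a given $n$.

On the side of risk, Whittle (1958) derives the best linear smoother from the first two moments of a prior. Cline (1988) proves that a kernel is admissible *among kernel estimators* exactly when its Fourier transform takes values in $[0,1]$, as the Gaussian one does. Here neither the prior nor the competing estimator is restricted. We know of no earlier determination of the order of the distance, or of the uniform gain.

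Section 2 fixes the notation and gives the duality. The bounds are in Section 3, and their consequences for risk are in Section 4. Section 5 discusses limitations. All proofs are in the Appendix.

## 2. Feller Kernel Estimates and Predictive Densities

A Feller operator with exponential random scheme maps a distribution function (d.f.) $U$ on an interval $I$ to the mixture density $b_{k,U}(x)=\int h_k(x;z)\,dU(z)$. A Feller prior is the law of $b_{k,U}$ when $(k,U)$ is random. We need two of the kernels computed by Petrone and Veronese (2010).

**Example 1** (*binomial random scheme*). Here $I=(0,1)$ and $k$ is an integer. For $(j-1)/k<z\le j/k$, $h_k(\cdot\,;z)$ is the beta density with parameters $(j,k-j+1)$. Then (1.2) is the Bernstein density estimate of Vitale (1975).

**Example 2** (*Gaussian random scheme*). Here $I=\mathbb R$, $k>0$, and $h_k(\cdot\,;z)$ is the $N(z,\lambda^2)$ density, with $\lambda=\sigma/\sqrt k$ for a fixed $\sigma$.

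Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(I)$, and $\mathcal D$ for the set of probability densities in $L^2(I)$. The observations $X=(X_1,\dots,X_n)$ are i.i.d. with density $f$, and $P_n$ is their empirical measure. An estimator is a measurable map $T:I^n\to L^2(I)$, with risk $R(T,f)=E_f\|T-f\|^2$.

Given a prior $\Pi$ on the densities, $E$ denotes expectation under the joint law of $(f,X)$. The predictive density is $f_\Pi(x)=E(f(x)\mid X)$.

**Definition 1.** The distance of the prior $\Pi$ from the kernel estimate is
$$D_n(\Pi)=E\|f_\Pi-\hat f_n\|^2 .$$

If $E\|f\|^2<\infty$, the projection property of conditional expectation gives

$$
D_n(\Pi)=\int R(\hat f_n,f)\,d\Pi(f)-\min_T\int R(T,f)\,d\Pi(f).\tag{2.1}
$$

Thus $D_n(\Pi)$ is also the Bayes regret of $\hat f_n$. The next proposition is a form of the classical duality between priors and risk functions; compare Stein (1955).

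**Proposition 1.** *Consider either scheme, and let $\gamma>0$.*

(i) *If $D_n(\Pi)\ge\gamma$ for every finitely supported prior on $\mathcal D$, there is an estimator $T$ with $R(T,f)\le R(\hat f_n,f)-\gamma$ for all $f\in\mathcal D$.*

(ii) *If such a $T$ exists, then $D_n(\Pi)\ge\gamma$ for every prior with $E\|f\|^2<\infty$.*

(iii) *For any $\eta>0$, an estimator can be replaced by one with values in $\mathcal D$ whose risk is larger by at most $\eta$ at every $f\in\mathcal D$.*

## 3. Sharp Bounds on the Distance

Multiplying the data by $\lambda$ divides squared $L^2$ norms by $\lambda$. For the Gaussian scheme we therefore state the theorems for general $\lambda$, and take $\lambda=1$ elsewhere. Let $\phi$ be the standard normal density, $K$ the operator of convolution with $\phi$, and $\kappa(t)=e^{-t^2/2}$. Then $\hat f_n=KP_n$.

### 3.1. A lower bound for the Gaussian scheme

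**Theorem 1.** *There are absolute constants $c>0$ and $n_0$ such that, for the Gaussian scheme, all $\lambda>0$ and all $n\ge n_0$, every prior $\Pi$ on the densities on $\mathbb R$ satisfies*
$$D_n(\Pi)\ge c\,\lambda^{-1}n^{-5/3}.$$

The prior may depend on $n$ and $\lambda$, and it need not be a mixture prior. The proof uses a statistic that is positively correlated with the error of $\hat f_n$ whatever the sampling density. Put $v=K(1-K)P_n$.

**Lemma 1.** *There are absolute constants $c_0,C_0>0$ with the following property. For all large $n$ there is a uniformly bounded function $g_0$, computed from the sample, such that $\|g_0\|\le C_0\|v\|_4^2$ and*
$$E_f\langle Kg_0,\,f-\hat f_n\rangle\ge c_0n^{-2}\quad\text{for every density } f .$$

Theorem 1 follows in three steps. If $f_\Pi$ is very close to $\hat f_n$, the prior must choose flat densities, with $E\|Kf\|^2=O(n^{-1/3})$. For such a prior, $\|g_0\|$ is of order at most $n^{-7/6}$, apart from rare samples that we remove by truncation. Lemma 1 and the Cauchy–Schwarz inequality then give $n^{-2}\lesssim D_n(\Pi)^{1/2}n^{-7/6}$.

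### 3.2. A prior that attains the bound

Let $L=n^{1/3}$, $s_j=\pi j/L$ and $\kappa_j=\kappa(s_j)$. Let $e_j(x)=\sqrt{2/L}\,\sin(s_jx)$ on $[0,L]$, and $e_j=0$ elsewhere. Take independent variables

$$
\xi_j\sim N(0,\sigma_j^2),\qquad \sigma_j^2=\frac{\kappa_j}{4n(1-\kappa_j)},\qquad j\ge2,
$$

and define

$$
\xi=\sum_{j\ge2}\xi_je_j,\qquad \psi=e_1+\xi,\qquad f=\frac{\psi^2}{\|\psi\|^2}.\tag{3.1}
$$

For general $\lambda$, let $\Pi_n$ be the law of $\lambda^{-1}f(\cdot/\lambda)$.

**Theorem 2.** *There is an absolute constant $C$ such that, for the Gaussian scheme, all $\lambda>0$ and all $n\ge1$, the prior $\Pi_n$ has $E\|f\|^2<\infty$ and*
$$D_n(\Pi_n)\le C\,\lambda^{-1}n^{-5/3}.$$
*The same holds for a Feller prior with Gaussian random scheme, depending on $n$ and $\lambda$, whose order has a positive density on $(0,\infty)$ and whose mixing d.f. has full weak support given the order.*

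The last two properties are those assumed by Petrone and Veronese (2010) in their Theorem 6. Hence restricting attention to their class of priors does not change the order of the smallest distance.

**Remark.** (*Choice of the prior*). The variances follow the relation between prior covariance and smoothing kernel in Whittle (1958). Working with the root of the density, as in Good and Gaskins (1971) and in the permanental processes of McCullagh and Møller (2006), keeps this relation accurate where the density is small. The length $L$ balances a squared bias of order $L^{-5}$ against nonlinear terms of order $L/n^2$. The proof avoids computing the posterior by an integration by parts, of the kind used for the van Trees inequality (Gill and Levit (1995)).

### 3.3. The binomial scheme

The beta kernel is not symmetric in its two arguments, and this produces a larger distance. The analogous obstruction for linear estimates of a normal mean was found by Cohen (1966).

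**Theorem 3.** *For the binomial scheme of order $k\ge2$, there are constants $c_k>0$ and $n_k$ such that $D_n(\Pi)\ge c_k/n$ for all $n\ge n_k$ and every prior $\Pi$ on the densities on $(0,1)$. The prior concentrated on the uniform density has $D_n(\Pi)\le k/n$.*

**Remark.** (*The smoothed Dirichlet rule*). Replacing each $Z_i$ in (1.1) by $X_i$ gives $(\alpha b_{k,U_0}+n\hat f_n)/(\alpha+n)$. Its squared distance from $\hat f_n$ is at most $4\alpha^2n^{-2}\sup_z\|h_k(\cdot\,;z)\|^2$. For fixed $\alpha$, Theorems 1–3 therefore hold for this rule too, with constants depending on $\alpha$.

## 4. Applications to Frequentist Risk

### 4.1. Uniform improvements

Define the largest uniform gain over the kernel estimate by

$$
G_n=\sup_T\ \inf_{f\in\mathcal D}\ \{R(\hat f_n,f)-R(T,f)\}.
$$

By Proposition 1(iii), $G_n$ does not change if $T$ is required to be a density. Parts (i) and (ii), together with Theorems 1–3, give the following.

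**Corollary 1.** *For the Gaussian scheme and $n\ge n_0$,*
$$c\,\lambda^{-1}n^{-5/3}\le G_n\le C\,\lambda^{-1}n^{-5/3}.$$
*For the binomial scheme of order $k\ge2$ and $n\ge n_k$, $c_k/n\le G_n\le k/n$.*

So, for large $n$, both estimates can be improved by a margin that does not depend on $f$. In the Gaussian case, however, no estimator saves a fixed fraction of $(n\lambda)^{-1}$ at every density. This applies in particular to (1.1).

### 4.2. Improvements at individual densities

A small uniform margin has large consequences, because it can pay for the rare failures of a data-driven correction. Let $\chi$ be the characteristic function of $f$.

**Theorem 4.** *There are absolute constants $C$ and $n_1$ such that, for the Gaussian scheme, all $\lambda>0$ and all $n\ge n_1$, there is an estimator $T$ with values in $\mathcal D$ that satisfies, for every $f\in\mathcal D$, both $R(T,f)<R(\hat f_n,f)$ and*

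$$
R(T,f)\le C\inf_{1/\lambda\le\Omega\le n/\lambda}\Big\{\int_{|t|>\Omega}|\chi(t)|^2dt+\frac{\Omega\log n}{n}\Big\}.\tag{4.1}
$$

For fixed $\lambda$, the risk of $\hat f_n$ does not tend to zero. By (4.1), the risk of $T$ is $O\{(\log n/n)^{2s/(2s+1)}\}$ on every Sobolev ball of every order $s>0$. Blockwise methods are a familiar way to obtain such rates (Hall, Kerkyacharian and Picard (1998)). What Theorem 1 adds is that they can be obtained with no increase in risk at any square integrable density.

## 5. Extensions and Final Remarks

Our results give orders, not constants, and the threshold $n_0$ produced by the proof is very large. The estimators in Section 4 rely on a compactness argument, so they are not yet practical procedures. An explicit estimator attaining the order of $G_n$ would be useful.

For the Poisson and Gamma schemes of Petrone and Veronese (2010), the unweighted $L^2$ distance is uninformative. Let $f$ be uniform on $[m,2m]$. Then $E_f\hat f_n\le1/m$, because $h_k(x;\cdot)$ is a density by their Lemma 2. Also $\sup_{z\ge m}\|h_k(\cdot\,;z)\|\to0$ as $m\to\infty$. Hence $R(\hat f_n,f)\to0$, and $\inf_\Pi D_n(\Pi)=0$ for every $n$. A weighted loss is needed to pose the question for these schemes. We have not determined the order for such losses, for multivariate data, or for a data-driven $k$.

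## Appendix

The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute, except in A.4, where they may depend on $k$. We write $P_fu=\int uf$.

We use the inequality of McDiarmid (1989) in the following form. If changing one of $n$ independent observations changes a statistic $S$ by at most $2a/n$, then

$$
P(S>ES+s)\le\exp\{-ns^2/(2a^2)\},\qquad s>0.\tag{A.1}
$$

### A.1. Proof of Proposition 1

(i) Fix a strictly positive $f_0\in\mathcal D$. Let $\mathcal H$ be the Hilbert space of estimators with $E_{f_0}\|T\|^2<\infty$. For $f\in\mathcal D$ and $\eta>0$, put

$$
A_{f,\eta}=\{T\in\mathcal H: R(T,f)\le R(\hat f_n,f)-\gamma+\eta\}.
$$

These sets are convex, and closed by Fatou's lemma, hence weakly closed. The set $A_{f_0,1}$ is bounded, hence weakly compact. It suffices to show that $A_{f_0,\eta},\dots,A_{f_m,\eta}$ intersect, for any $f_1,\dots,f_m\in\mathcal D$ and any $\eta>0$.

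Let $\mathcal T$ be the set of estimators with values in the convex hull of $f_0,\dots,f_m$. Consider the vectors $u\in\mathbb R^{m+1}$ such that, for some $T\in\mathcal T$, $u_j\ge R(T,f_j)-R(\hat f_n,f_j)$ for all $j$. They form a convex set. If it missed the open orthant $\{u:\max_ju_j<\eta-\gamma\}$, separation would give a probability vector $p$ with

$$
\sum_jp_j\{R(T,f_j)-R(\hat f_n,f_j)\}\ge\eta-\gamma\quad\text{for all }T\in\mathcal T .
$$

The predictive density of the prior $p$ belongs to $\mathcal T$. By (2.1) it makes the left side at most $-\gamma$, a contradiction.

(ii) Integrate the risk inequality and use (2.1).

(iii) On $(0,1)$, project the estimate onto the closed convex set $\mathcal D$; this does not increase the loss. On $\mathbb R$, project it onto the closed convex set $\{u\ge0:\int u\le1\}$, which contains $\mathcal D$. Call the result $u$, and spread the missing mass uniformly on $[0,M]$. The added function $w$ satisfies $0\le w\le1/M$, so the loss increases by at most $2\langle w,u\rangle+\|w\|^2\le3/M$. ∎

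### A.2. Proofs of Lemma 1 and Theorem 1

Let $Z(t)=\int e^{itx}dP_n(x)$. We write $\tilde u(t)=\int e^{itx}u(x)\,dx$, so that $\tilde f=\chi$ and $\tilde v=\kappa(1-\kappa)Z$.

**Proof of Lemma 1.** Put $\beta=1/n$. For $(t_1,t_2)\in\mathbb R^2$, let $t_3=-t_1-t_2$ and $a_j=1-(1-2\beta)\kappa(t_j)$. Since $2(1-e^{-1/8})<1-e^{-1/2}$, there is a closed disc centered at $(1/2,1/2)$ on which no $t_j$ vanishes and $a_1+a_2\le a_3$ for all large $n$. Fix a smooth probability density $\omega$ supported in this disc. Set

$$
w_1=w_2=-1,\qquad w_3=\frac{a_1+a_2}{a_3}\in(0,1],
$$

so that $\sum_jw_ja_j=0$. Define

$$
g_0(x)=\operatorname{Re}\iint\omega(t_1,t_2)\sum_{j=1}^3\frac{w_j}{\kappa(t_j)}\,e^{it_jx}\prod_{l\ne j}Z(t_l)\,dt_1dt_2 .
$$

This function is uniformly bounded. In the $j$th term, substitute $Z=\tilde v/\{\kappa(1-\kappa)\}$ and integrate in the variables $(t_l)_{l\neq j}$. The resulting multiplier is smooth and compactly supported, with derivatives bounded uniformly in $n$. Its Fourier transform therefore has bounded $L^1$ norm, and

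$$
g_0(x)=\iint M(y_1,y_2)\,v(x+y_1)\,v(x+y_2)\,dy_1dy_2,\qquad\iint|M|\le C_0 .
$$

The inequalities of Minkowski and Hölder give $\|g_0\|\le C_0\|v\|_4^2$.

Next write $\chi_j=\chi(t_j)$ and $Z_j=Z(t_j)$. Since $K$ multiplies $e^{itx}$ by $\kappa(t)$,

$$
\langle Kg_0,f-\hat f_n\rangle=\operatorname{Re}\iint\omega\sum_jw_j\{\chi_j-\kappa(t_j)Z_j\}\prod_{l\ne j}Z_l\;dt_1dt_2.\tag{A.2}
$$

Separating equal and distinct indices, and using $t_1+t_2+t_3=0$, we get

$$
E_f\Big(\chi_j\prod_{l\ne j}Z_l\Big)=(1-\beta)\chi_1\chi_2\chi_3+\beta|\chi_j|^2,
$$

$$
E_f(Z_1Z_2Z_3)=(1-\beta)(1-2\beta)\chi_1\chi_2\chi_3+\beta(1-\beta)\sum_l|\chi_l|^2+\beta^2 .
$$

In the expectation of the sum in (A.2), the coefficient of $\chi_1\chi_2\chi_3$ is $(1-\beta)\sum_jw_ja_j=0$. Put

$$
S=-\sum_jw_j\kappa(t_j)=\frac{2-w_3}{1-2\beta}\ge\frac1{1-2\beta}.
$$

The remaining terms equal

$$
\beta\sum_j|\chi_j|^2\{w_j+(1-\beta)S\}+\beta^2S .
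$$

This is at least $\beta^2$, because $w_j\ge-1$ and $(1-\beta)S\ge1$. The lemma follows with $c_0=1$. ∎

**Proof of Theorem 1.** Put $r=f_\Pi-\hat f_n$ and $\epsilon^2=E\|r\|^2$. We may assume that $\epsilon^2\le n^{-5/3}$. All bounds below are uniform over such priors.

*Step 1. The prior chooses flat densities.* For each $t$ we have $E|\chi|^2\le E|Z|^2\le E|\chi|^2+1/n$. Since $\tilde r=E(\chi\mid X)-\kappa Z$,

$$
E(\tilde r\bar Z)=E|\chi|^2-\kappa E|Z|^2\ge(1-\kappa)E|Z|^2-\frac1n .
$$

Combine this with $|\tilde r\bar Z|\le\frac12(1-\kappa)|Z|^2+\frac12|\tilde r|^2/(1-\kappa)$. For $t\neq0$ we obtain

$$
E|\chi|^2\le\frac{2}{n(1-\kappa)}+\frac{E|\tilde r|^2}{(1-\kappa)^2}.
$$

Use this bound for $|t|>m=n^{-1/3}$, and use $|\chi|\le1$ otherwise. Since $\kappa/(1-\kappa)\le2/t^2$, Plancherel's theorem gives

$$
E\|Kf\|^2\le C\Big(m+\frac1{nm}+\frac{\epsilon^2}{m^4}\Big)\le Cn^{-1/3}.\tag{A.3}
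$$

*Step 2. The sampling noise.* Let $W=K(P_n-f)$. Given $f$, $W(x)$ is an average of $n$ independent centered variables that are bounded by $1$ and have variance at most $Kf(x)$. Hence

$$
E_f\|W\|^2\le\frac1n,\qquad E_f\|W\|_4^4\le\frac{3\|Kf\|^2}{n^2}+\frac1{n^3}.\tag{A.4}
$$

Put $\zeta=\|E(W\mid X)\|_4$. By Jensen's inequality, (A.3) and (A.4),

$$
E\zeta^4\le Cn^{-7/3}.\tag{A.5}
$$

Write $\|u\|_*=\max(\|u\|,\|u\|_4)$. Then $\|\phi\|_*\le1$, so $\|W\|_*\le2$ and $\|v\|_*\le2$. Young's inequality gives $\|Kr\|_*\le\|r\|$. With $v_f=K(1-K)f$, the definitions give

$$
v=E(W\mid X)+Kr,\qquad v-v_f=(1-K)W,\qquad K(f-\hat f_n)=v-W.\tag{A.6}
$$

Let $\tau=n^{-2/5}$ and $\mathcal E=\{\|W\|_*\le\tau/8\}$. By (A.4), $E_f\|W\|_*\le3n^{-1/2}$. Therefore (A.1) shows that, for large $n$ and every $f$,

$$
P_f(\mathcal E^c)\le\eta:=\exp(-n^{1/5}/512).
$$

*Step 3. Truncation.* Define $A=\{\|v\|_*\le\tau\}$, which depends only on the sample, and $B=\{\|v_f\|_*>\tau/2\}$, which depends only on $f$. On $\mathcal E$ we have $\|v-v_f\|_*\le\tau/4$. Thus $\mathcal E\cap B^c\subset A$, and $\|v\|_*>\tau/4$ on $\mathcal E\cap B$.

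The first identity in (A.6) gives $\|v\|_*\le\tau/8+2P(\mathcal E^c\mid X)+\|r\|$. By Markov's inequality,

$$
P(B)\le\eta+P\Big(\|r\|>\frac\tau{16}\Big)+P\Big(P(\mathcal E^c\mid X)>\frac{\tau}{32}\Big)\le C\Big(\frac{\epsilon^2}{\tau^2}+\frac\eta\tau\Big).
$$

In particular $P(B)=o(1)$. Since $\tau\epsilon^2\le n^{-31/15}$, we also have $\tau^3P(B)=o(n^{-2})$.

Let $Y=\langle Kg_0,f-\hat f_n\rangle=\langle g_0,v-W\rangle$. Then $|Y|\le C$ always, and $|Y|\le C\tau^3$ on $A\cap\mathcal E$. Applying Lemma 1 to each $f$ in $B^c$, we obtain

$$
\begin{aligned}
E(Y1_A)&\ge E(Y1_{B^c})-C\tau^3P(B)-C\eta\\
&\ge c_0n^{-2}\{1-P(B)\}-o(n^{-2})=\{c_0-o(1)\}\,n^{-2}.
\end{aligned}\tag{A.7}
$$

*Step 4. Conclusion.* Conditioning on the sample gives $E(Y1_A)=E(\langle Kg_0,r\rangle1_A)$. On $A$ we have $\|v\|_4\le\min(\tau,\zeta+\|r\|)$, and therefore $\|v\|_4^2\le4\zeta^2+2\tau\|r\|$. By Lemma 1 and (A.5),

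$$
E(Y1_A)\le C\{\epsilon\,(E\zeta^4)^{1/2}+\tau\epsilon^2\}\le C\epsilon\,n^{-7/6}+o(n^{-2}).
$$

Comparison with (A.7) yields $\epsilon\ge cn^{-5/6}$ for large $n$. ∎

### A.3. Proof of Theorem 2

Write $N=\|\psi\|^2=1+\|\xi\|^2$, and let $d(x)$ be the distance from $x$ to $\{0,L\}$.

*Step 1. Moments.* From $e^u-1\ge ue^{u/2}$ we get $s_j^2\sigma_j^2\le e^{-s_j^2/4}/(2n)$. Hence

$$
\sum_{j\geq2}\sigma_j^2\le\frac{CL^2}n\le C,\qquad\sum_{j\geq2}s_j^2\sigma_j^2\le\frac{CL}n .
$$

Each $e_j$ is bounded by $\sqrt{2/L}$ and is Lipschitz on $\mathbb R$ with constant $s_j\sqrt{2/L}$. Also $L^3=n$. Since $\psi$ is Gaussian and $\psi(0)=\psi(L)=0$, for $2\le p\le12$ and all real $x,y$,

$$
\begin{aligned}
E|\psi(x)-\psi(y)|^p&\le C|x-y|^pn^{-p/2},&\quad E|\psi(x)|^p&\le C\,d(x)^pn^{-p/2},\\
E|\psi(x)|^p&\le CL^{-p/2},&\quad E\|\xi\|^p&\le C(L^2/n)^{p/2}.
\end{aligned}\tag{A.8}
$$

The last bound uses Minkowski's inequality for $\sum\xi_j^2$. In particular, $E\|f\|^2\le C/L$.

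Let $J(y,x)=\sum_{j\ge1}\kappa_je_j(y)e_j(x)$, and denote the corresponding integral operator by $J$ as well. This is the transition density, at time $1$, of Brownian motion killed on leaving $(0,L)$. Put $q(y,x)=\phi(y-x)-J(y,x)$. For $y\in[0,L]$, the integral of $q(y,\cdot)$ is the probability of exit by time $1$. The reflection principle gives

$$
0\le q(y,x)\le\phi(y-x),\qquad\int q(y,x)\,dx\le2e^{-d(y)^2/2}.\tag{A.9}
$$

*Step 2. A posterior identity.* The likelihood $\mathcal L=N^{-n}\prod_i\psi(X_i)^2$ is smooth in each $\xi_j$. Since $P_f(e_j/\psi)=\xi_j/N$, its derivative is

$$
\frac{\partial\mathcal L}{\partial\xi_j}=2n\,\mathcal L\cdot(P_n-P_f)(e_j/\psi).
$$

If some $\psi(X_i)=0$, the derivative is zero. Both $\mathcal L$ and its derivative are bounded by polynomials in $\sum_j|\xi_j|$, which has all moments. For fixed data, Gaussian integration by parts applied to $\psi(y)\mathcal L$ therefore gives

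$$
E\Big(2n\,\psi(y)(P_n-P_f)(e_j/\psi)+e_j(y)-\frac{\xi_j\psi(y)}{\sigma_j^2}\;\Big|\;X\Big)=0 .
$$

Multiply by $\kappa_je_j(y)/(2n)$ and sum over $j\ge2$. The series converges in $L^1$, because $P_f|e_j/\psi|\le1$ and both $\sum\kappa_j$ and $\sum\sigma_j$ are finite. Put $J_0(y,x)=J(y,x)-\kappa_1e_1(y)e_1(x)$, and note that $\kappa_j/(2n\sigma_j^2)=2(1-\kappa_j)$. We obtain $E(H(y)\mid X)=0$, where

$$
H(y)=(P_n-P_f)\Big(J_0(y,\cdot)\frac{\psi(y)}{\psi(\cdot)}\Big)+\frac{J_0(y,y)}{2n}-2\psi(y)\{(1-J)\psi-(1-\kappa_1)e_1\}(y).
$$

Consequently $\hat f_n-f_{\Pi_n}=E(\hat f_n-f-H\mid X)$, and

$$
D_n(\Pi_n)\le E\|\hat f_n-f-H\|^2.\tag{A.10}
$$

*Step 3. Decomposition.* Let $\Gamma(y)=\int\phi(y-x)\{\psi(x)-\psi(y)\}^2dx$. We have the identities

$$
\hat f_n-f=K(P_n-f)-(1-K)f,\qquad(1-K)(\psi^2)=2\psi\,(1-K)\psi-\Gamma,
$$

together with $1/N=1-\|\xi\|^2/N$ and $e_1/\psi=1-\xi/\psi$. They give $\hat f_n-f-H=R_1+\dots+R_7$, where

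$$
\begin{aligned}
R_1(y)&=(P_n-P_f)\{\phi(y-\cdot)-J(y,\cdot)\psi(y)/\psi(\cdot)\},\\
R_2(y)&=-\kappa_1e_1(y)\psi(y)\,(P_n-P_f)(\xi/\psi),\\
R_3(y)&=-J_0(y,y)/(2n),\\
R_4&=\Gamma,\qquad R_5=2\psi\,(K-J)\psi,\qquad R_6=-2(1-\kappa_1)\psi e_1,\\
R_7&=(\|\xi\|^2/N)\,(1-K)(\psi^2).
\end{aligned}
$$

*Step 4. The seven terms.* Given $f$, bound the variance of $R_1(y)$ by a second moment and use $N\ge1$. This gives

$$
\begin{aligned}
E_fR_1(y)^2&\le\frac1n\int_0^L\{\phi(y-x)\psi(x)-J(y,x)\psi(y)\}^2dx\\
&\le\frac2n\int_0^L\phi(y-x)^2\{\psi(x)-\psi(y)\}^2dx+\frac2n\,\psi(y)^2\int q(y,x)^2dx .
\end{aligned}
$$

By (A.8) and (A.9), $E\|R_1\|^2\le CL/n^2$.

In the same way,
$$E_f\|R_2\|^2\le\frac{\|e_1\psi\|^2\|\xi\|^2}{nN}\le\frac{2\|\xi\|^2}{nL},$$
so $E\|R_2\|^2\le CL/n^2$.

Since $0\le J_0(y,y)\le1$ on $[0,L]$, and $J_0(y,y)=0$ elsewhere, $\|R_3\|^2\le L/n^2$.

The difference $\psi(x)-\psi(y)$ vanishes unless $x$ or $y$ lies in $[0,L]$. Jensen's inequality and (A.8) thus give

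$$
E\|R_4\|^2\le\iint\phi(y-x)\,E\{\psi(x)-\psi(y)\}^4\,dx\,dy\le\frac{CL}{n^2}.
$$

For $y\in[0,L]$, the Cauchy–Schwarz inequality, (A.8), (A.9) and $d(x)\le d(y)+|x-y|$ give

$$
ER_5(y)^2\le Ce^{-d(y)^2/2}\int\phi(y-x)\,E\{\psi(y)^2\psi(x)^2\}\,dx\le\frac{C\{1+d(y)\}^4e^{-d(y)^2/2}}{n^2}.
$$

Hence $E\|R_5\|^2\le C/n^2$.

Since $1-\kappa_1\le CL^{-2}$ and $\|\psi e_1\|^2\le2N/L$, we have $E\|R_6\|^2\le CL^{-5}$.

Finally, the inequalities of Jensen and Hölder and (A.8) give

$$
\begin{aligned}
E\|R_7\|^2&\le\iint\phi(y-x)\,E\big[\|\xi\|^4\{\psi(x)-\psi(y)\}^2\{\psi(x)+\psi(y)\}^2\big]\,dx\,dy\\
&\le CL\cdot\frac{L^4}{n^2}\cdot\frac1n\cdot\frac1L=\frac{CL^4}{n^3}.
\end{aligned}
$$

For $L=n^{1/3}$ we have $L/n^2=L^{-5}=L^4/n^3=n^{-5/3}$. The first assertion follows from (A.10).

*Step 5. Feller priors.* Let $f\sim\Pi_n$ have d.f. $F$, and let $\Pi^{(\ell)}$ be the law of $b_{\ell,F}$. A sample $X'$ from $b_{\ell,F}$ is obtained by adding independent $N(0,\sigma^2/\ell)$ errors to $X$. By dominated convergence, the difference between $b_{\ell,F}-\hat f_n(X')$ and $f-\hat f_n(X)$ tends to zero in mean squared norm as $\ell\to\infty$. Moreover $X'$ and $f$ are conditionally independent given $X$, so

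$$
E\{f-\hat f_n(X)\mid X'\}=E\{f_{\Pi_n}(X)-\hat f_n(X)\mid X'\}.
$$

Jensen's inequality yields $\limsup_{\ell\to\infty}D_n(\Pi^{(\ell)})\le D_n(\Pi_n)$.

The functional $D_n$ is convex under mixing of priors, as one sees by conditioning also on the component of the mixture. Let $\Pi'$ be the mixture of the $\Pi^{(\ell)}$ with $\ell$ uniform on $[\ell_0,\ell_0+1]$. Let $\Pi''$ be the Feller prior with an exponentially distributed order and an independent Dirichlet process with Gaussian base measure. Since $\|b_{\ell,U}\|^2\le\sqrt\ell/\sigma$, both priors have $E\|f\|^2<\infty$, and $D_n(\Pi'')<\infty$. For $\ell_0$ large and $\delta>0$ small, $(1-\delta)\Pi'+\delta\Pi''$ has all the required properties. ∎

### A.4. Proof of Theorem 3

For bounded $u$, let $Hu(z)=\int h_k(x;z)u(x)\,dx$. Then $\langle\hat f_n,u\rangle=P_nHu$, and $Hu$ is constant on each of the $k$ cells $((j-1)/k,j/k]$.

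The $k$ beta densities sum to $k$. It follows that $\int Hu=\int u$ and $h_k\le k$. Under the uniform density, $\hat f_n$ is therefore unbiased and has risk at most $k/n$. This proves the upper bound.

For the lower bound, put $r=f_\Pi-\hat f_n$ and $\epsilon^2=E\|r\|^2$, and assume that $\epsilon^2\le1/n$. Let $A_u=P_n(1-H)u$. Since $A_u=\langle r,u\rangle+E\{(P_n-P_f)u\mid X\}$, Jensen's inequality gives

$$
E\{P_f(1-H)u\}^2\le EA_u^2\le4\|u\|_\infty^2/n.\tag{A.11}
$$

The minimum of the $k$ beta densities is positive on $(0,1)$. So $H$ contracts the oscillation of a function by a fixed factor smaller than one. Hence $u'=\sum_{m\ge0}H^m(u-\int u)$ converges uniformly, and $(1-H)u'=u-\int u$. Applying (A.11) to $u'$ gives

$$
E\Big(P_fu-\int u\Big)^2\le C\|u\|_\infty^2/n.\tag{A.12}
$$

For bounded $u$ and $w$, conditioning first on $X$ and then on $f$ gives

$$
\begin{aligned}
E(\langle r,w\rangle A_u)&=E\{(P_fw-P_nHw)A_u\}\\
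&=E\{P_f(1-H)w\cdot P_f(1-H)u\}-\frac1nE\operatorname{Cov}_f\{Hw,(1-H)u\}.
\end{aligned}
$$

Subtract the same identity with $u$ and $w$ exchanged:

$$
E(\langle r,w\rangle A_u-\langle r,u\rangle A_w)=\frac1nE\{\operatorname{Cov}_f(Hu,w)-\operatorname{Cov}_f(Hw,u)\}.\tag{A.13}
$$

Let $u(x)$ be $x$ minus the midpoint of the cell containing $x$, and let $w=Hu$. On the last cell, $w=\int kx^{k-1}u(x)\,dx$. This is positive, because $x^{k-1}$ is strictly increasing for $k\ge2$. Thus $\|w\|>0$.

The function $u$ integrates to zero on each cell. Under the uniform density, the two covariances in (A.13) are therefore $\|w\|^2$ and $0$. By (A.12), the right side of (A.13) is $\{\|w\|^2+O(n^{-1/2})\}/n$. By (A.11), the left side is at most $C\epsilon n^{-1/2}$. Hence $\epsilon^2\ge c/n$ for large $n$. ∎

### A.5. Proof of Theorem 4

By Theorem 1 and Proposition 1, there is an estimator $T_0$ with $R(T_0,f)\le R(\hat f_n,f)-cn^{-5/3}$ on $\mathcal D$. Put $T_1=\hat f_n+(T_0-\hat f_n)/n$. Convexity of the risk, and the bound $R(\hat f_n,f)\le\|f\|^2+1$, give

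$$
R(T_1,f)\le R(\hat f_n,f)-cn^{-8/3},\qquad E_f\|T_1-\hat f_n\|^2\le\frac{4(\|f\|^2+1)}{n^2}.\tag{A.14}
$$

Let $Q_0$ be the orthogonal projection onto the frequencies $|t|\le1$. For $1\le j\le j_n=\lceil\log_2n\rceil$, let $Q_j$ be the projection onto $2^{j-1}<|t|\le2^j$. These operators extend to probability measures $\mu$, and $\|Q_j\mu\|^2\le2^j$.

Let $B_j$ be the closed ball in the range of $Q_j$ with center $Q_jP_n$ and radius $\rho_j=8(2^j\log n/n)^{1/2}$. Since $E_f\|Q_j(P_n-f)\|\le(2^j/n)^{1/2}$, (A.1) gives

$$
P_f(Q_jf\notin B_j)\le n^{-18}\quad\text{for every }f .
$$

Define $T_2$ by replacing each component $Q_jT_1$, $j\le j_n$, with its projection onto $B_j$. Higher frequencies are left unchanged. If $Q_jf\in B_j$, then

$$
\|Q_j(T_2-f)\|\le\min\{\|Q_j(T_1-f)\|,\,2\rho_j\}.
$$

In any case $\|Q_j(T_2-f)\|^2\le C2^j$. Summing over the blocks,

$$
R(T_2,f)\le R(T_1,f)+Cn^{-17}.\tag{A.15}
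$$

Now let $1\le\Omega\le n$ and $m=\lceil\log_2\Omega\rceil$. Let $Q$ be the projection onto $|t|>2^m$. The same bounds give

$$
R(T_2,f)\le4\sum_{j\le m}\rho_j^2+E_f\|Q(T_1-f)\|^2+Cn^{-17}.
$$

The first term is at most $C\Omega\log n/n$. For the second, use (A.14) together with

$$
E_f\|Q(\hat f_n-f)\|^2\le\|Qf\|^2+\frac1n,\qquad\|f\|^2\le\|Qf\|^2+2^m .
$$

This proves (4.1) for $T_2$.

Finally, apply Proposition 1(iii) to $T_2$ with $\eta=n^{-17}$, and call the result $T$. Then $T$ has values in $\mathcal D$ and still satisfies (4.1). By (A.14) and (A.15), $R(T,f)<R(\hat f_n,f)$ for all $f\in\mathcal D$ once $n$ exceeds an absolute constant. ∎
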